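# One Coordinate per Actuator: Limits of Interconnection-Based Interval Reachability for Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnection-based interval reachability verifies a continuous-time neural feedback loop by bounding the controller on each face of a moving box and passing these intervals to the plant. We ask what this method can certify, in fixed coordinates, when the controller and the network verifier may both be chosen freely. Any single moving box certified for a neural network is also certified for a time-varying proportional law in which each actuator reads one state coordinate at a time. For undisturbed linear plants, this determines the best certifiable exponential rate through linear programming.

We then allow arbitrary splitting and merging of boxes. Consider a plant with $n$ states, $1\le p\le n-2$ inputs, and a constant input matrix whose rows are in general position. If a network keeps a cube invariant with margin $\varepsilon$, then after a correction of any fixed small amplitude, $O(\varepsilon^{-(n-p-1)})$ boxes per time step certify invariance. On an explicit family of controllable linear plants, no controller, verifier, or partition achieves a smaller exponent within this method, and the uncorrected controller needs $\Omega(\varepsilon^{-(n-1)})$ boxes. The lower bounds come from an isoperimetric inequality.

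## 1. Introduction

A learned controller needs a safety certificate before deployment, and interval methods produce such certificates cheaply. Jafarpour et al. (2023) enclose the closed-loop reachable set in one trajectory of an embedding system and refine the enclosure by partitioning. Their "hybrid" and "local" embeddings bound the network separately on each face of the current box, which lets the certificate register the stabilizing action of the feedback. When the certificate fails, one can use a sharper verifier, retrain the controller, or add partitions. This paper studies how much these three remedies can achieve together.

**Related works.** For isolated networks, Baader et al. (2020) show that interval-certifiable networks are universal approximators, Mirman et al. (2021) prove limits on the exactness of interval arithmetic, and Fingerhut et al. (2026) train networks to have tight interval enclosures. The obstructions found here persist even when the range of the network is computed exactly.

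In closed loop, substituting the whole output range of the controller into the plant is known to be conservative (Dutta et al., 2019). Jafarpour et al. (2024) call the face-wise refinement the *interconnection-based* approach. They also develop an *interaction-based* approach, which combines first-order models of the plant and the network before bounding. Harapanahalli et al. (2023a) give upper bounds on the error of the former and an adaptive partitioning algorithm. Harapanahalli et al. (2023b) and Harapanahalli and Coogan (2024) certify invariant sets. The latter note that a double integrator has no invariant box around the origin. In our examples an invariant box exists, and the obstruction lies in the certificate.

Counting lower bounds are known for open-loop controls that achieve invariance (Colonius and Kawan, 2009), for finite abstractions (Delimpaltadakis and Gleizer, 2025), and for sampling-based reachability (Liu et al., 2026). We know of no earlier lower bound on the number of partitions in the interconnection-based approach.

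**Contributions.** First, for any locally Lipschitz plant, we show that a one-box certificate uses at most one state coordinate per actuator at each time (Theorem 1). For undisturbed linear plants, we compute the infimum of the certifiable rates over all controllers (Theorem 2). Next, for constant input matrices in general position and $1\le p\le n-2$, we bound the number of boxes from below in terms of the linear part of the dynamics that enters through the input channels (Theorem 3). Under the same conditions on the inputs, we construct a correcting network and a partition that attain the exponent $n-p-1$ (Theorem 4 and Corollary 1). Finally, we show that a chain of $n$ integrators in suitable closed-loop modal coordinates has a safety property that needs $2^{\Omega(n^2)}$ boxes for every controller. The interaction-based approach certifies the same property with one box.

## 2. Notation and Mathematical Preliminaries

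Vector inequalities and absolute values are entrywise. Unmarked norms, distances, and diameters refer to $\ell_\infty$, and $e_i$ is the $i$th unit vector. A box $X=[c-r,c+r]$ has center $c$ and radius $r\ge0$. Its $2n$ faces are
$$X_i^s=\{x\in X \mid x_i=c_i+sr_i\},\qquad i\in\{1,\dots,n\},\ s\in\{-1,1\}.$$
For a compact set $Y$, the smallest box containing it is $\square Y$, and its support function is $h_Y(y)=\max_{x\in Y}y^\top x$. For a square matrix $A$, the matrix $A^\#$ has entries $A_{ii}$ on the diagonal and $|A_{il}|$ off it.

We use four known facts.

- **(F1)** For a real matrix $H$, either $Hz<0$ for some $z\ge0$, or $y^\top H\ge0$ for some nonzero $y\ge0$ (Ville). Either $Hz<0$ for some $z$, or $y^\top H=0$ for some nonzero $y\ge0$ (Gordan).
- **(F2)** The facet normals of a full-dimensional sum of segments are the normals of the hyperplanes spanned by the segment directions. The face with outer normal $y$ is a translate of the sum of the segments orthogonal to $y$ (Ziegler, 1995, Lecture 7).
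- **(F3)** If $U\subset\mathbb R^d$ is a finite union of full-dimensional polytopes, $\nu$ is its outer unit normal, and $Z$ is a convex body, then $\int_{\partial U}h_Z(\nu)\ge d\,\mathrm{vol}(U)^{(d-1)/d}\,\mathrm{vol}(Z)^{1/d}$. This is the Wulff inequality (Taylor, 1978; Gardner, 2002).
- **(F4)** Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018).

## 3. Problem Statement

The plant is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\quad w\in\mathcal W, \tag{1}$$
where $f$ is locally Lipschitz and $\mathcal W$ is a box. A *controller* is a locally Lipschitz map $N:\mathbb R^n\to\mathbb R^p$, applied continuously as $u=N(x)$. A *network* is a feed-forward controller whose activations have slopes in $[0,1]$. The identity activation is allowed, so linear maps are networks.

**Definition 1 (Tube).** A locally absolutely continuous curve of boxes $X(t)$ is a *tube* for $N$ if, for almost every $t$ and all $i,s$,
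$$s\dot c_i+\dot r_i\ \ge\ s f_i(z,u,w)\quad\text{for all } z\in X_i^s,\ u\in\square N(X_i^s),\ w\in\mathcal W. \tag{2}$$

The left side of (2) is the outward speed of the face $X_i^s$. The embedding functions of Jafarpour et al. (2023) compute this speed from a box $\mathcal U\supseteq N(X_i^s)$:

- the global function $E^{\mathrm G}$ bounds $N$ on all of $X$;
- the hybrid function $E^{\mathrm H}$ restricts to the face affine bounds that are valid on $X$, such as those of CROWN (Zhang et al., 2018);
- the local function $E^{\mathrm L}$ runs the verifier on the face itself.

A decomposition function of $f$ then returns an upper bound for $sf_i$ on $X_i^s\times\mathcal U\times\mathcal W$. The *tight* decomposition function returns the maximum (Abate et al., 2021). Hence all trajectories of these three systems are tubes, for every decomposition function and every sound verifier.

**Definition 2 (Certificate).** Fix an initial set $\mathcal X_0$, a safe set $\mathcal S$, and a horizon $T\in(0,\infty]$. A *certificate of size $D$* divides the horizon into steps, finitely many in any bounded interval, and provides at most $D$ tubes on each step. All tubes must stay in $\mathcal S$. The initial boxes of the first step must cover $\mathcal X_0$, and those of each later step must cover the final boxes of the preceding step.

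The boxes may overlap, have any shape, and be split or merged adaptively. This covers the partitioning schemes of Jafarpour et al. (2023) and Harapanahalli et al. (2023a), when feedback is applied continuously and the network bounds remain valid on the moving faces. Our problem is to find which tubes exist, and how small $D$ can be, when $N$ is ours to choose.

## 4. Certification with a single box

The bounds on different faces are not independent, because any two faces that are not opposite intersect.

**Theorem 1 (One coordinate per actuator).** *Let $X(t)$ be a tube for the plant (1) and a controller $N$. There are measurable indices $\sigma_j(t)\in\{1,\dots,n\}$ and measurable, locally bounded scalars $u^0_j(t)$, $k_j(t)$ such that the law*
$$\kappa_j(t,x)=u_j^0(t)+k_j(t)\big(x_{\sigma_j(t)}-c_{\sigma_j(t)}(t)\big),\qquad j=1,\dots,p,$$
*has the following properties:*

*(i) $\square\kappa(t,X_i^s(t))\subseteq\square N(X_i^s(t))$ for all $t,i,s$, so (2) holds with $\kappa(t,\cdot)$ in place of $N$;*

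*(ii) every solution of (1) with $u=\kappa(t,x)$ and $x(0)\in X(0)$ satisfies $x(t)\in X(t)$.*

*Proof.* For part (i), fix $t$ and $j$. The $2n$ sets $N_j(X_i^s)$ are compact intervals. Let $\alpha$ be their smallest right endpoint, let $\beta$ be their largest left endpoint, and put $u^0_j=(\alpha+\beta)/2$. If $\beta\le\alpha$, all the intervals contain $u_j^0$, and we take $k_j=0$ and $\sigma_j=1$.

Suppose that $\alpha<\beta$, and let $F$ and $F'$ be faces attaining $\alpha$ and $\beta$. Their images are disjoint, so $F$ and $F'$ are disjoint. They are therefore the two faces of one coordinate $\sigma_j$, and $r_{\sigma_j}>0$. Every other face meets both of them. Its image thus contains a point $\le\alpha$ and a point $\ge\beta$, and hence contains $[\alpha,\beta]$.

Let $\kappa_j$ be the affine function of $x_{\sigma_j}$ that equals $\alpha$ on $F$ and $\beta$ on $F'$. On every face, its range lies in that of $N_j$. Comparing two points of $F$ and $F'$ that differ only in coordinate $\sigma_j$ shows that $|k_j|$ is at most the Lipschitz constant of $N_j$ on $X(t)$. The interval endpoints are continuous in $t$, so breaking ties by index makes all choices measurable.

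For part (ii), we use the standard comparison argument (cf. Scott and Barton, 2013). Let $\delta(t)=\mathrm{dist}(x(t),X(t))$. At almost every time with $\delta>0$, some pair $(i,s)$ satisfies $\delta=s(x_i-c_i)-r_i$ and $\dot\delta=s\dot x_i-(s\dot c_i+\dot r_i)$. Clipping $x$ to $X$ gives a point $z\in X_i^s$ with $\|x-z\|=\delta$. By part (i),
$$\dot\delta\le sf_i(x,\kappa(t,x),w)-sf_i(z,\kappa(t,z),w)\le C\delta,$$
with $C$ uniform on compact time intervals. Grönwall's inequality gives $\delta\equiv0$. ∎

For a linear plant $\dot x=Ax+Bu$, Theorem 1 leads to an exact answer. Define the vectors $q^{ij}=|B|e_j-2|B_{ij}|e_i$, the cone
$$\mathcal C=\{y\ge0\mid y^\top q^{ij}\ge0\ \ \forall i,j\}=\Big\{y\ge0\ \Big|\ y_i|B_{ij}|\le\sum_{l\ne i}y_l|B_{lj}|\ \ \forall i,j\Big\},$$
and the number
$$\lambda^\star=\sup\{\lambda\mid y^\top A^\#\ge\lambda y^\top\text{ for some nonzero }y\in\mathcal C\},\qquad \sup\emptyset=-\infty.$$

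**Theorem 2 (Best certifiable rate).** *For the plant $\dot x=Ax+Bu$:*

*(i) if $\lambda^\star>-\infty$, there is a nonzero $y\ge0$ such that every tube of every controller satisfies $y^\top r(t)\ge e^{\lambda^\star t}y^\top r(0)$;*

*(ii) for every $\lambda>\lambda^\star$, there are a controller $N_j(x)=k_jx_{\sigma_j}$ and a constant $C$ such that all trajectories of $E^{\mathrm H}$ and $E^{\mathrm L}$, formed with exact bounds and the tight decomposition function, satisfy*
$$\|c(t)\|+\|r(t)\|\le Ce^{\lambda t}\big(\|c(0)\|+\|r(0)\|\big).$$

*Proof.* For part (i), normalizing $\|y\|_1=1$ and using compactness shows that some $y\in\mathcal C$ attains $\lambda^\star$. Take $\kappa$ from Theorem 1 and put $g_j=|k_j|r_{\sigma_j}$. On the faces with $i\ne\sigma_j$, the range of $\kappa_j$ is $[u_j^0-g_j,u_j^0+g_j]$. On the other two faces, $\kappa_j$ equals an endpoint of this interval. Maximizing the right side of (2) for $\kappa$ and averaging over $s=\pm1$ gives
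$$\dot r\ge A^\#r+\sum_j g_j\,q^{\sigma_j j}. \tag{3}$$
Multiplying by $y^\top$ yields $y^\top\dot r\ge\lambda^\star y^\top r$, which proves the claim.

For part (ii), apply Ville's alternative to the matrix formed by $A^\#-\lambda I$ and the columns $q^{ij}$. Since $\lambda>\lambda^\star$, there are $r^*\ge0$ and $g_{ij}\ge0$ with
$$A^\#r^*+\sum_{i,j}g_{ij}q^{ij}<\lambda r^*. \tag{4}$$
After a small perturbation, we may assume $r^*>0$.

For each $j$, let $\sigma_j$ maximize $g_{ij}$ over $i$, and put $G_j=\sum_i g_{ij}$ and $g_j=\max\{0,2g_{\sigma_jj}-G_j\}$. We claim that
$$g_jq^{\sigma_jj}\le\sum_i g_{ij}q^{ij}. \tag{5}$$
The $l$th entry on the right is $|B_{lj}|(G_j-2g_{lj})$. If $g_j=0$, all these entries are nonnegative. If $g_j>0$, then (5) is an equality for $l=\sigma_j$, and for $l\neq\sigma_j$ it follows from $g_{lj}+g_{\sigma_jj}\le G_j$.

Choose $k_j$ with $|k_j|=g_j/r^*_{\sigma_j}$ and $k_jB_{\sigma_jj}\le0$, and let $A_{\rm cl}$ be the closed-loop matrix. With this choice of signs, the computation behind (3) is exact. The embedding system is therefore
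$$\dot c=A_{\rm cl}c,\qquad \dot r=Pr,\qquad P=A^\#+\sum_j|k_j|\,q^{\sigma_jj}e_{\sigma_j}^\top .$$
Here $A_{\rm cl}^\#\le P=P^\#$, and $Pr^*<\lambda r^*$ by (4) and (5). Both matrices thus have logarithmic norm below $\lambda$ in the norm $\max_i|x_i|/r_i^*$, and the estimate follows. ∎

**Remark 1.**

(i) **(Interpretation)** By (3), an actuator that narrows the box in one coordinate widens it in every other coordinate that it drives. Depth and width of the network cannot improve on $\lambda^\star$.

(ii) **(Computational complexity)** There are $n^p$ ways to pair actuators with coordinates. By (5), one linear feasibility problem with $n(p+1)$ variables decides whether $\lambda>\lambda^\star$ and, if so, finds a suitable pairing.

(iii) **(Comparison with the literature)** The first step of Theorem 1 uses the fact that interval graphs have no induced four-cycle, as in the boxicity bound of Roberts (1969).

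(iv) **(Scope)** Theorems 1 and 2 require the outputs of $N$ to be bounded one by one, as in the general definition of $E^{\mathrm H}$. For linear plants, Jafarpour et al. (2023) also give a closed form that multiplies $B$ into the CROWN slopes first. It can be tighter when $p>1$, and these two theorems do not cover it.

## 5. Certification via partitioning

From now on, the input matrix $B\in\mathbb R^{n\times p}$ is constant and satisfies the following condition, which is generic when $1\le p\le n-2$.

**Assumption 1.** We have $1\le p\le n-2$, and any $p$ rows of $B$ are linearly independent.

Let $V=\ker B^\top$, $d=n-p$, and $m=d-1$. Let $\pi$ be the orthogonal projection onto $V$, and put $Z=\pi[-1,1]^n$. No nonzero vector of $V$ has fewer than $p+1$ nonzero entries, and each set of $p+1$ indices supports exactly one line of $V$. Hence
$$\mathcal Y=\{y\in V\mid \|y\|_1=1,\ |\mathrm{supp}\,y|=p+1\}$$
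has $2\binom n{p+1}$ elements.

Any $d$ of the vectors $\pi e_l$ are independent, because a dependence would give a nonzero vector $Bu$ with $p$ zero entries. Each $y\in\mathcal Y$ is orthogonal to exactly the $m$ vectors $\pi e_l$ with $l\notin\mathrm{supp}\,y$. By (F2), every box $Q$ with radius $r$ satisfies
$$\pi Q=\{z\in V\mid y^\top z\le h_Q(y)\ \text{for all }y\in\mathcal Y\}. \tag{6}$$
Moreover, the face of $\pi Q$ with outer normal $y$ has $m$-dimensional area
$$\alpha_y\prod_{l\notin\mathrm{supp}\,y}r_l, \tag{7}$$
where $\alpha_y>0$ is the corresponding area for $Z$. For degenerate boxes, (6) follows by intersecting slightly larger boxes.

These definitions also make sense for $p=0$, with $V=\mathbb R^n$ and $\mathcal Y=\{\pm e_i\}$. The next lemma is purely geometric and includes that case. Its idea is that a union of few boxes must expose large facets, and large facets move outward quickly.

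**Lemma 1 (Growth of unions).** *Let $a,M\ge0$, $\Gamma>0$, and $0<R_0\le\rho$. Consider a certificate of size $D$ and horizon $T$ with $\mathcal X_0=[-R_0,R_0]^n$ and $\mathcal S=[-\rho,\rho]^n$. Suppose that each of its tubes $Q$ satisfies, for almost every $t$ and all $y\in\mathcal Y$,*
$$\frac{d}{dt}h_Q(y)\ge-a\,h_Q(y)-M+\Gamma\Big(\prod_{l\notin\mathrm{supp}\,y}r_l\Big)^{1/m}. \tag{8}$$
*Then, with $1/\infty=0$,*
$$\Gamma R_0\,D^{-1/m}\le aR_0+M+\frac{\rho-R_0}{T}. \tag{9}$$

*Proof.* On one step, let $Q_1,\dots,Q_D$ be the tubes, repeating one if necessary. Put $h_{ky}=h_{Q_k}(y)$ and $U=\bigcup_k\pi Q_k\subseteq\rho Z$. Define $R(t)\ge0$ by $\mathrm{vol}(U)=\mathrm{vol}(Z)R^d$.

*Step 1: derivative of the volume.* By (6), membership in $U$ is determined by position relative to the hyperplanes $\{z\in V\mid y^\top z=h_{ky}\}$. So $U$ changes only within the slabs that they sweep, and $\mathrm{vol}(U)$ is locally absolutely continuous.

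An absolutely continuous function has zero derivative at almost every point of its zero set. Hence, at almost every $t$, all the $h_{ky}$ are differentiable and any two coinciding hyperplanes have the same velocity. Fix such a $t$ with $R(t)>0$.

The hyperplanes cut $V$ into open chambers, each contained in $U$ or disjoint from it. Call a wall between two chambers *exposed* if exactly one of them lies in $U$. That chamber lies in some $\pi Q_k$, so the wall lies in a facet of $\pi Q_k$ with some outer normal $y\in\mathcal Y$. Assign each exposed wall to one such pair $(k,y)$, and write the total area assigned to $(k,y)$ as $\alpha_y\xi_{ky}$. By (7) and (8),
$$\dot h_{ky}\ge-ah_{ky}-M+\Gamma\xi_{ky}^{1/m}. \tag{10}$$

Now compare times $t$ and $t+\tau$ inside the bounded set $\rho Z$. The slabs between formerly coinciding hyperplanes have volume $o(\tau)$. The points within $O(\tau)$ of two distinct hyperplanes have volume $O(\tau^2)$. Any other point changes membership exactly when an exposed wall sweeps over it. A wall assigned to $(k,y)$ has outward normal velocity $\dot h_{ky}/\|y\|_2$. Setting $\omega_y=\alpha_y/(d\,\mathrm{vol}(Z)\|y\|_2)$, we obtain
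$$R^m\dot R=\sum_{k,y}\omega_y\xi_{ky}\dot h_{ky}. \tag{11}$$

*Step 2: isoperimetry.* The closure of the union of the chambers in $U$ has the same volume as $U$, and its boundary consists of the exposed walls. Apply the divergence theorem to $Z$ and to this set, and apply (F3) to this set. Since $h_Z(y)=1$ on $\mathcal Y$, the results are
$$\sum_y\omega_y=1,\qquad \sum_{k,y}\omega_y\xi_{ky}h_{ky}=R^d,\qquad \Pi:=\sum_{k,y}\omega_y\xi_{ky}\ge R^m .$$
Jensen's inequality with the weights $\omega_y/D$ gives
$$\sum_{k,y}\omega_y\xi_{ky}^{1+1/m}\ge D^{-1/m}\,\Pi^{1+1/m}.$$
Put $\theta=\Gamma D^{-1/m}$. Substituting (10) into (11) yields $R^m\dot R\ge-aR^d+\Pi(\theta\,\Pi^{1/m}-M)$. Since $\Pi\ge R^m$,
$$\dot R\ge(\theta-a)R-M\qquad\text{whenever }\theta R\ge M. \tag{12}$$

*Step 3: integration.* We have $R(0)\ge R_0$ and $R\le\rho$, and $R$ cannot jump downward between steps. Let $\delta=(\theta-a)R_0-M$. If $\delta\le0$, then (9) holds.

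If $\delta>0$, then $\theta>a$, and (12) applies with a positive right side whenever $R$ exceeds some fixed $R_1\in(0,R_0)$. So $R$ never falls below $R_0$, and $\dot R\ge\delta$ almost everywhere. Therefore $R_0+\delta t\le\rho$ for all $t<T$, which gives (9). ∎

We apply the lemma to plants of the form
$$\dot x=-ax+\psi(x,w)+B(u+Kx),\qquad a\ge0,\quad K\in\mathbb R^{p\times n}. \tag{13}$$
The true feedback loop can cancel the term $BKx$ exactly. We measure the size of this term by
$$\Gamma=m\,\min_{y\in\mathcal Y}\Big(\prod_{l\notin\mathrm{supp}\,y}\ \sum_i|y_i|\,|(BK)_{il}|\Big)^{1/m}. \tag{14}$$

**Theorem 3 (Lower bound for every controller).** *Consider (13) under Assumption 1, and suppose that $K$ has no zero column. Let $\mathcal X_0=[-R_0,R_0]^n$ and $\mathcal S=[-\rho,\rho]^n$ with $0<R_0\le\rho$, and let $\|\psi\|\le M$ on $\mathcal S\times\mathcal W$. Then $\Gamma>0$, and every certificate of horizon $T$, for every controller, has size*
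$$D\ge\left(\frac{\Gamma R_0}{aR_0+M+(\rho-R_0)/T}\right)^{n-p-1}.$$
*If the denominator vanishes, no certificate exists.*

*Proof.* The rows of $B$ indexed by $\mathrm{supp}\,y$ have rank $p$. An inner sum in (14) can therefore vanish only if $Ke_l=0$, so $\Gamma>0$. By Lemma 1, it remains to verify (8).

Let $Q$ be a tube, let $y\in\mathcal Y$, and put $J=\mathrm{supp}\,y$ and $s_i=\mathrm{sign}\,y_i$. Define $z\in Q$ by $z_i=c_i+s_ir_i$ for $i\in J$ and $z_l=c_l$ for $l\notin J$. Then $h_Q(y)=y^\top z$, and $z$ lies on all the faces $Q_i^{s_i}$ with $i\in J$. Thus the single input $u=N(z)$ is admissible in (2) on each of these faces.

For $i\in J$, choose $z^i\in Q$ that agrees with $z$ on $J$ and maximizes $s_i(BKz^i)_i$. This point lies on $Q_i^{s_i}$. Applying (2) at $(z^i,N(z))$ gives
$$s_i\dot c_i+\dot r_i\ge-as_iz_i-M+s_i\big(B(N(z)+Kz)\big)_i+\sum_{l\notin J}|(BK)_{il}|\,r_l .$$
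Multiply by $|y_i|$ and sum over $i\in J$. Since $y^\top B=0$, the controller drops out:
$$\frac d{dt}h_Q(y)\ge-ah_Q(y)-M+\sum_{l\notin J}\Big(\sum_i|y_i|\,|(BK)_{il}|\Big)r_l .$$
The outer sum has $m$ terms, so the arithmetic–geometric mean inequality gives (8). ∎

This proof uses only the $m$-dimensional faces of a box on which no input pushes inward in all active coordinates at once. We now show that, for a suitable controller, fine resolution is needed only near those faces.

Consider a plant $\dot x=f_0(x,w)+Bu$ and the cube $X=[-1,1]^n$. Any box with interior reduces to this case by translation and scaling. A controller $N_0$ has *margin* $\varepsilon$ if
$$s\big(f_0(x,w)+BN_0(x)\big)_i\le-\varepsilon\qquad\text{for all } i,\ s,\ x\in X_i^s,\ w\in\mathcal W .$$
For $z\in\{-1,0,1\}^n$, let $F_z=\{x\in X\mid x_i=z_i\text{ whenever }z_i\ne0\}$, a face of $X$ with barycenter $z$. Define $\Sigma=\bigcup_{y\in\mathcal Y}F_{\mathrm{sign}\,y}$.

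> **Algorithm 1: Partitioning toward $\Sigma$**
>
> **Input:** margin $\varepsilon$, correction amplitude $\eta$, constant $L$, step $\Delta t$.
>
> 1. Set $\mathcal P=\{X\}$.
> 2. While some $Q\in\mathcal P$ has $L\,\mathrm{diam}\,Q>\varepsilon/2+\eta\,\mathrm{dist}(Q,\Sigma)$, replace it by its $2^n$ half-size subcubes.
> 3. At every step, integrate $E^{\mathrm G}$ for time $\Delta t$ from each cube of $\mathcal P$.

Here $E^{\mathrm G}$ is formed with the tight decomposition function and interval bound propagation (Gowal et al., 2019), applied to each summand when the controller is a sum of networks. Let $\ell(N)$ be the product of the norms of the weight matrices of a network $N$. Let $\ell_f$ be a Lipschitz constant of $f_0$ in $x$ on $X\times\mathcal W$.

**Theorem 4 (Correcting a controller for verification).** *Under Assumption 1, there is a ReLU network $N_B$, depending only on $B$, with the following property. Let $N_0$ be a network with margin $\varepsilon\in(0,1]$, let $\eta\in(0,1]$, and put $L=1+\ell_f+\|B\|(\ell(N_0)+\ell(N_B))$. For all sufficiently small $\Delta t$, Algorithm 1 applied to $N=N_0+\eta N_B$ produces a certificate for $\mathcal X_0=\mathcal S=X$ and $T=\infty$ of size*
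$$D\le2^{n+2}\binom n{p+1}\Big\lceil\frac L\eta\Big\rceil^{p+1}\Big(\frac{4L}{\varepsilon}\Big)^{n-p-1}.$$

*Proof.* We first construct $N_B$ so that
$$s(BN_B(x))_i\le-\mathrm{dist}(x,\Sigma)\qquad\text{for all }x\in X_i^s. \tag{15}$$
Set $v_z=0$ if $z=0$ or $F_z\subseteq\Sigma$. For every other $z\in\{-1,0,1\}^n$, there is $v_z\in\mathbb R^p$ with $z_i(Bv_z)_i\le-2$ for all $i\in\mathrm{supp}\,z$. If there were not, the theorems of Gordan and Carathéodory would express $0$ as a convex combination of at most $p+1$ of the vectors $z_iB^\top e_i$, $i\in\mathrm{supp}\,z$. The signed weights would form a vector $y\in\mathcal Y$ with $F_z\subseteq F_{\mathrm{sign}\,y}\subseteq\Sigma$, a contradiction.

Define $N_B(z)=v_z$, interpolate affinely on the barycentric subdivision of $X$, and extend to $\mathbb R^n$ by clipping the argument to $X$. By (F4), this is a ReLU network.

A point $x\in X_i^s$ is a convex combination of the barycenters of an increasing chain of faces contained in $X_i^s$. Let $\mu$ be the total weight of the faces in the chain that are not contained in $\Sigma$. Then $s(BN_B(x))_i\le-2\mu$. The remaining barycenters, if any, lie in a single face contained in $\Sigma$. Since $\mathrm{diam}\,X=2$, we get $\mathrm{dist}(x,\Sigma)\le2\mu$. This proves (15).

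Next we count the cubes. A cube of side $\zeta$ is subdivided only if $\zeta>\varepsilon/(2L)$ and its distance from $\Sigma$ is less than $L\zeta/\eta$. Each of the $2\binom n{p+1}$ faces forming $\Sigma$ has at most $\lceil L/\eta\rceil^{p+1}(2/\zeta)^m$ dyadic cubes of side $\zeta$ within that distance. Since $m\ge1$, the sum of $(2/\zeta)^m$ over dyadic $\zeta>\varepsilon/(2L)$ is at most $2(4L/\varepsilon)^m$. Each subdivision adds $2^n-1$ cubes, which gives the stated bound.

Finally, we verify the certificate. Interval bound propagation encloses $N(Q)$ in a box of diameter at most $(\ell(N_0)+\eta\ell(N_B))\,\mathrm{diam}\,Q$. Let $Q\in\mathcal P$ have a face $Q_i^s\subseteq X_i^s$, and take $x\in Q_i^s$. The initial outward speed of this face is at most
$$\max_{w\in\mathcal W}s\big(f_0(x,w)+BN(x)\big)_i+L\,\mathrm{diam}\,Q\le-\varepsilon-\eta\,\mathrm{dist}(Q,\Sigma)+L\,\mathrm{diam}\,Q\le-\frac\varepsilon2 .$$
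Any face $Q_i^s$ not contained in $X_i^s$ starts at positive distance from it. The function $E^{\mathrm G}$ is continuous and $\mathcal P$ is finite, so for small $\Delta t$ all the trajectories exist and stay in $X$. Their final boxes are then covered by $\mathcal P$, and the step can be repeated forever. ∎

**Corollary 1 (The exponent is sharp).** *Let Assumption 1 hold. Fix $\rho\ge1$, a diagonal matrix $\Lambda$ with distinct diagonal entries in $[1,2]$, and a matrix $K$ such that $BK$ has no zero entry. Consider the controllable plants*
$$\dot x=-\varepsilon\Lambda x+B(u+Kx),\qquad 0<\varepsilon\le1,$$
*with $\mathcal X_0=[-1,1]^n$, $\mathcal S=[-\rho,\rho]^n$, and $T=\infty$. As $\varepsilon\to0$:*

*(i) the least size of a certificate, over all controllers, is $\Theta(\varepsilon^{-(n-p-1)})$, and $N(x)=-Kx+\eta N_B(x)$ attains this order for every fixed $\eta\in(0,1]$;*

*(ii) every certificate for $N_0(x)=-Kx$ has size $\Omega(\varepsilon^{-(n-1)})$.*

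*Proof.* The matrix $B$ has no zero row, so a suitable $K$ exists and the plants are controllable by the Hautus test.

For part (i), the lower bound is Theorem 3 with $a=0$ and $M=2\varepsilon\rho$. The upper bound is Theorem 4, since $N_0$ has margin $\varepsilon$ and $L$ is bounded uniformly in $\varepsilon$.

For part (ii), take $u=-Kz'$ in (2), with $z$ and $z'$ ranging independently over the face. This gives
$$s\dot c_i+\dot r_i\ge-2\varepsilon\rho+2\sum_{l\ne i}|(BK)_{il}|\,r_l .$$
By the arithmetic–geometric mean inequality, (8) holds in the case $V=\mathbb R^n$, $m=n-1$, with $a=0$, $M=2\varepsilon\rho$, and $\Gamma=2(n-1)\min_{i\ne l}|(BK)_{il}|$. Lemma 1 completes the proof. ∎

**Remark 2.**

(i) **(Comparison with the literature)** Interpolating inputs chosen at finitely many points goes back to vertex control (Gutman and Cwikel, 1986). The special role of boundary points without input authority is familiar from control barrier functions (Ames et al., 2017). What is new here is the resulting count of boxes and its optimality.

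(ii) **(Role of the verifier)** The upper bound uses only $E^{\mathrm G}$ and interval bound propagation, while the lower bound holds for $E^{\mathrm L}$ with an exact verifier. The proof of Theorem 3 uses only inputs in $N(Q_i^s)$, so enclosing this range by sets other than boxes does not avoid the bound either.

(iii) **(Separation)** The function $E^{\mathrm{Lin}}$ of Jafarpour et al. (2023), the linear case of the interaction-based approach, adds the plant and controller matrices before bounding. Its trajectories need not be tubes. In Corollary 1, it sees the diagonal system $\dot x=-\varepsilon\Lambda x$ and certifies $N_0$ with one box.

## 6. Examples

### 6.1. Mean-field network with a broadcast input

Let $n\ge3$, $\gamma>1$, and
$$\dot x_i=-x_i+\frac\gamma n\sum_l x_l+u .$$
This plant is monotone, and $u=-\frac\gamma n\sum_lx_l$ turns it into $\dot x=-x$. The all-ones vector lies in $\mathcal C$ and is a left and right eigenvector of $A^\#$ with eigenvalue $\gamma-1$. Hence $\lambda^\star=\gamma-1$. With one box, no controller has a better certified rate than $u=0$.

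Formula (14) gives $\Gamma=\gamma(n-2)/n$. By Theorem 3 with $a=1$ and $M=0$, any certificate that starts from a cube $[-R_0,R_0]^n$ and stays bounded for all time has size
$$D\ge(1-2/n)^{n-2}\gamma^{n-2}\ge e^{-2}\gamma^{n-2}.$$

### 6.2. Chain of integrators

Let $\phi^{(n)}=u$ with $n\ge3$. As in Harapanahalli and Coogan (2024), we choose coordinates that diagonalize a nominal closed loop. Put $\lambda_i=1+i/n$, $\chi(s)=\prod_i(s+\lambda_i)$, and $\chi_i(s)=\chi(s)/(s+\lambda_i)$, and define $x_i=\chi_i(d/dt)\phi$. The polynomials $\chi_i$ form a basis of the polynomials of degree less than $n$. Writing $\chi(s)-s^n=\sum_lk_l\chi_l(s)$ gives
$$\dot x_i=-\lambda_ix_i+u+\sum_lk_lx_l .$$
Evaluating the polynomial identity at $s=-\lambda_l$ yields
$$|k_l|=\frac{\lambda_l^n}{\prod_{i\ne l}|\lambda_i-\lambda_l|}\ge\frac{n^{n-1}}{(l-1)!\,(n-l)!}\ge\frac{n^{n-1}}{(n-1)!}\ge2^{n-1}.$$
Thus $\Gamma\ge(n-2)2^{n-1}$.

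Take $R_0=1$, $\rho=n-2$, and any $T\ge1$. Theorem 3 with $a=0$ and $M=2\rho$ shows that every controller needs
$$D\ge\big(2^{n-1}/3\big)^{n-2}$$
boxes, which exceeds $10^{17}$ for $n=10$. With $u=-\sum_lk_lx_l$, the function $E^{\mathrm{Lin}}$ certifies the same property for all time using one box.

## 7. Conclusions

Face-wise interval bounds retain a limited and quantifiable part of the effect of feedback. With one box, each actuator uses one coordinate at a time. With partitions and a constant input matrix satisfying Assumption 1, each actuator lowers the optimal worst-case exponent by one. Our results concern continuously applied feedback and boxes in one fixed coordinate system, and a change of coordinates can alter both $\lambda^\star$ and $\Gamma$. The best choice of coordinates, and the sharp exponent when Assumption 1 fails, remain open.

## References

- M. Abate, M. Dutreix, and S. Coogan. Tight decomposition functions for continuous-time mixed-monotone systems with disturbances. *IEEE Control Systems Letters*, 2021.
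- A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 2017.
- R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.
- F. Colonius and C. Kawan. Invariance entropy for control systems. *SIAM Journal on Control and Optimization*, 2009.
- G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.
- S. Dutta, X. Chen, and S. Sankaranarayanan. Reachability analysis for neural feedback systems using regressive polynomial rule inference. *HSCC*, 2019.
- J. Fingerhut, L. Koller, and M. Althoff. Training mixed-monotone neural networks for verification without set propagation. arXiv:2610.30853, 2026.
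- R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the AMS*, 2002.
- S. Gowal et al. Scalable verified training for provably robust image classification. *ICCV*, 2019.
- P.-O. Gutman and M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Transactions on Automatic Control*, 1986.
- A. Harapanahalli and S. Coogan. Certified robust invariant polytope training in neural controlled ODEs. arXiv:2408.01273, 2024.
- A. Harapanahalli, S. Jafarpour, and S. Coogan. Contraction-guided adaptive partitioning for reachability analysis of neural network controlled systems. arXiv:2304.03671, 2023a.
- A. Harapanahalli, S. Jafarpour, and S. Coogan. Forward invariance in neural network controlled systems. arXiv:2309.09043, 2023b.
- S. Jafarpour, A. Harapanahalli, and S. Coogan. Interval reachability of nonlinear dynamical systems with neural network controllers. *L4DC*, 2023. arXiv:2301.07912.
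- S. Jafarpour, A. Harapanahalli, and S. Coogan. Efficient interaction-aware interval analysis of neural network feedback loops. *IEEE Transactions on Automatic Control*, 2024. arXiv:2307.14938.
- J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026.
- M. Mirman, M. Baader, and M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
- F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, 1969.
- J. K. Scott and P. I. Barton. Bounds on the reachable sets of nonlinear control systems. *Automatica*, 2013.
- J. E. Taylor. Crystalline variational problems. *Bulletin of the AMS*, 1978.
- H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L. Daniel. Efficient neural network robustness certification with general activation functions. *NeurIPS*, 2018.
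- G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
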